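\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\pto}{\stackrel{P}{\longrightarrow}}
\newcommand{\ts}{\tau_\star}

\title{An elementary proof of asymptotic normality for rank-based estimators of the residual dependence index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the gradient estimators of the residual dependence index, proposed by Israelsson, Black, Neves and Walshaw, are asymptotically normal. Earlier proofs for estimators of this type rest on a weighted Brownian approximation of a tail quantile process built from ranks. We use instead a deterministic inequality that places each ordered pseudo-observation between the two marginal empirical distribution functions. Doob's inequality then shows that, under asymptotic independence, estimating the marginals has a negligible effect, and the ordinary central limit theorem finishes the proof. Only the diagonal of the copula enters the assumptions. The equivalence of Pareto and shifted Fr\'echet marginals and the limit law of the reduced-bias estimator follow quickly. We also record some necessary corrections to the original statements.
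\end{abstract}

\noindent{\scriptsize\textbf{KEY WORDS AND PHRASES:}} Asymptotic independence, Doob's inequality, Hill estimator, order statistics, ranks, regular variation

\section{Introduction}

Two variables with asymptotically independent maxima may still exceed high thresholds together much more often than independent variables would. The residual dependence index of \citet{LT96} measures this effect. In practice the marginal distributions are unknown, so the index is estimated from ranks. Ranks are dependent, and this is the main obstacle in the asymptotic theory. The purpose of this paper is to remove that obstacle by elementary means.

Throughout, $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ are i.i.d.\ pairs with continuous marginal distribution functions $F_1$ and $F_2$. Put
\[
 \xi=1-F_1(X),\qquad \zeta=1-F_2(Y),\qquad W=\xi\vee\zeta,\qquad H(u)=P(W\le u),
\]
and define $\xi_i,\zeta_i,W_i$ likewise. The function $H$ is continuous. The pair has residual dependence index $\eta\in(0,1]$ if $H$ is regularly varying at zero with index $1/\eta$. It is asymptotically independent if $\lambda:=\lim_{u\downarrow0}H(u)/u$ is zero. This always holds when $\eta<1$, and it may hold when $\eta=1$.

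\subsection{Background}

Limit laws for rank-based estimators of $\eta$ go back to \citet{Peng99} and \citet{DDFH04}. The latter treat the estimator of \citet{Hill75} through a weighted approximation of the tail quantile process of the pseudo-observations; see also \citet[Section~7.6]{dHF06}. Their argument starts from a functional limit theorem for the bivariate tail empirical process. It then substitutes the marginal quantile processes, inverts by Vervaat's lemma, and deals separately with the largest order statistics. \citet{GG13} take this approach to bias reduction. \citet{LEV21} obtain limit theorems for the empirical joint tail function without smoothness assumptions, under a rate condition that is uniform in two variables.

\citet{IBNW21}, henceforth IBNW, study a family of \emph{gradient estimators} based on unit Fr\'echet marginals shifted by $1/2$. Their main result, Theorem~2.2, is the asymptotic normality of this family. Its proof also goes through a weighted approximation of the tail quantile process (their Theorem~5.1). For i.i.d.\ observations the same functional is the mean-of-order-$p$, or harmonic moment, estimator of a tail index, whose limit law is known \citep{BGP13,PV13,BSS14}.

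\subsection{Our contribution}

We prove the main theorem of IBNW in two steps.

\noindent\textbf{(i)} We compare the estimator with the one that uses the true marginals. Estimating the marginals changes the $j$-th largest observation by a relative error of order $(nW_{(j)})^{-1/2}$, where $W_{(j)}$ is the $j$-th smallest $W_i$. When $\lambda=0$ this is of smaller order than $j^{-1/2}$, so the errors can simply be added up. This step needs no second order condition and holds for every intermediate sequence.

\noindent\textbf{(ii)} With the true marginals, the estimator is a smooth function of a mean of conditionally i.i.d.\ variables. This step is classical \citep[cf.][Theorem~3.2.5]{dHF06}, and we include its proof for completeness.

Neither step uses weak convergence of processes, a strong approximation or an inversion lemma. The reason why the marginal errors should be negligible is already present in \citet{Peng99} and \citet{DDFH04}. Passing monotone bounds from observations to order statistics is a device used for Hill's estimator with perturbed data by \citet{HDI15} and \citet{PAGIV23}. What we add is a bound for ranks that varies with $j$ (Lemma~\ref{Lem:Sandwich}), and the observation that it replaces the process theory.

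The statement in IBNW needs some corrections. It allows any finite $\lambda$, although its proof uses $\lambda=0$, and Example~\ref{Ex:Dep} shows that it is false without this assumption. The sign and normalisation of the second order condition, and the meaning of the condition $b/a\to-1$, are settled in Section~\ref{Sec:Est}.

\subsection{Organisation of the paper}

Section~\ref{Sec:Est} defines the estimators and states the main theorem, and Section~\ref{Sec:RB} treats bias reduction. Steps (i) and (ii) are stated in Section~\ref{Sec:Basic}. The proofs are in Section~\ref{Sec:Proofs}.

\section{Estimation of the residual dependence index from ranks}\label{Sec:Est}

Define the marginal empirical distribution functions and the rank version of $W_i$ by
\[
 G_1(u)=\frac{\#\{i:\xi_i\le u\}}{n+1},\qquad G_2(u)=\frac{\#\{i:\zeta_i\le u\}}{n+1},\qquad
 \widehat W_i=G_1(\xi_i)\vee G_2(\zeta_i).
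\]
Almost surely, $1-G_1(\xi_i)$ is the rank of $X_i$ divided by $n+1$, and similarly for $Y_i$. The shifted Fr\'echet transform is the decreasing function $\varphi(u)=1/2-1/\log(1-u)$ on $(0,1)$. As $u\downarrow0$,
\begin{equation}\label{phi}
 u\varphi(u)=1+O(u^2),\qquad u\varphi'(u)/\varphi(u)\to-1 .
\end{equation}
The pseudo-observations of IBNW are $Z_i^{(n)}=\varphi(\widehat W_i)$, with order statistics $Z_{n,1}\le\dots\le Z_{n,n}$. Their estimators are
\begin{equation}\label{Est}
 \hat\eta^{(S)}_{a,b}=\frac1b\Biggl[\biggl\{\frac1m\sum_{j=1}^m\Bigl(\frac{Z_{n,n-j+1}}{Z_{n,n-m}}\Bigr)^a\biggr\}^{b/a}-1\Biggr],
\end{equation}
extended by continuity to $a=0$ and to $b=0$. We write $\hat\eta^{(S)}_a=\hat\eta^{(S)}_{a,-a}$. The choice $a=1-1/q$ gives the $q$-gradient estimator, and $a=0$ gives Hill's estimator. The same statistic computed from the Pareto pseudo-observations $1/\widehat W_i$ is denoted by $\hat\eta_a$.

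\subsection{Assumptions}

The sequence $m=m(n)$ is always intermediate, that is, $m\to\infty$ and $m/n\to0$. This covers the sequences $m=[r(n)]$ of IBNW. Let $F_Z$ be the distribution function of $Z=\varphi(W)$. Its quantile functions on the Pareto and Fr\'echet scales are
\[
 U(t)=F_Z^{\leftarrow}(1-1/t),\qquad V^\star(t)=F_Z^{\leftarrow}(e^{-1/t}).
\]
We always assume that the residual dependence index $\eta$ exists. By \eqref{phi}, this means that $U$ is regularly varying at infinity with index $\eta$, written $U\in RV_\eta$. The second order condition, for $Q=U$ or $Q=V^\star$, is
\begin{equation}\label{SO}
 \lim_{t\to\infty}\frac{Q(tx)/Q(t)-x^\eta}{B(t)}=x^\eta\,\frac{1-x^{-\ts}}{\ts},\qquad x>0 .
\end{equation}
Here $\ts\ge0$, the function $B$ tends to zero and is ultimately of constant sign, and $|B|\in RV_{-\ts}$. For $\ts=0$ the last fraction is read as $\log x$.

IBNW use both forms, their (2.9) and (2.10), as the diagonal case of a bivariate second order condition. We need only one of them, and no assumption off the diagonal. For $Q=V^\star$ they work with $\ts\le\eta$. When $\lambda=0$ this implies $\ts<1$. Indeed, if $\ts=\eta=1$, the increments of $\log\{V^\star(t)/t\}$ along $t=e^i$ are summable, so $V^\star(t)/t$ has a positive limit and $\lambda>0$.

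\begin{remark}
The limit printed in (2.10) of IBNW is the negative of ours. With that sign, the mean in Theorem~\ref{Thm:Main} becomes $-\vartheta\mu_a$. We use the sign under which their mean and their bias correction are right.
\end{remark}

\begin{remark}
IBNW write $V^\star=1/2+(-1/\log F)^{\leftarrow}$. We take $F$ to be the distribution function of the unshifted variable $Z-1/2$. Taking $F=F_Z$ would apply the shift twice. That makes no difference to \eqref{SO} if $\ts<\eta$. If $\ts=\eta$, it changes $B$ by a term of order $1/U$ while leaving the estimator unchanged, and the correct mean is the one obtained from $Q=U$.
\end{remark}

\subsection{Consistency and asymptotic normality}

The first result contains Theorem~2.1 of IBNW and holds for every $\lambda$. It is not needed for the main theorem.

\begin{theorem}\label{Thm:Equiv}
For every $a\in\mathbb R$, we have $\hat\eta^{(S)}_a-\hat\eta_a=O_p\bigl(U(n/m)^{-2}\bigr)$. In particular, if \eqref{SO} holds with $\ts<2\eta$ and $\sqrt m\,B(n/m)=O(1)$, then $\sqrt m\,|\hat\eta^{(S)}_a-\hat\eta_a|\pto0$.
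\end{theorem}

The main theorem is the following.

\begin{theorem}\label{Thm:Main}
Let $\lambda=0$. Assume \eqref{SO}, either with $Q=U$, or with $Q=V^\star$ and $\ts<1$. Suppose that $\sqrt m\,B(n/m)\to\vartheta\in\mathbb R$. Then, for every $a<1/(2\eta)$ and $b=-a$,
\begin{equation}\label{CLT}
 \sqrt m\,\bigl(\hat\eta^{(S)}_{a,b}-\eta\bigr)\dto N(\vartheta\mu_a,\sigma_a^2),\qquad
 \mu_a=\frac{1-a\eta}{1-a\eta+\ts},\qquad \sigma_a^2=\frac{\eta^2(1-a\eta)^2}{1-2a\eta}.
\end{equation}
For a sequence $b=b_n\to-a$, the convergence \eqref{CLT} holds if and only if $\sqrt m\,(a+b_n)\to0$.
\end{theorem}

The assumption $\lambda=0$ cannot be dropped. For Hill's estimator in smooth models, \citet{DDFH04} find a variance of at most $\eta^2(1-\lambda)$, which is less than $\sigma_0^2$ whenever $\lambda>0$. Here is a direct counterexample that works for all $a$.

\begin{example}\label{Ex:Dep}
With probability $1/4$, let $\xi$ and $\zeta$ be independent with distribution function $u^2$ on $[0,1]$. Otherwise let $\xi=\zeta$ have distribution function $(4u-u^2)/3$. Both marginals are uniform, and we take $(X,Y)=(1-\xi,1-\zeta)$. Then $H(u)=u-u^2/4+u^4/4$, so $\eta=\lambda=1$. With $w=x\wedge y$, locally uniformly in $x,y\ge0$,
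\[
 \frac{P(\xi\le x/t,\ \zeta\le y/t)}{P(Z>t)}=w+\frac{w-w^2}{4t}+O(t^{-2}).
\]
Thus the bivariate condition (2.8) of IBNW holds. Also $V^\star(t)=t+1/4+O(1/t)$, so \eqref{SO} holds with $\ts=\eta=1$ and $B(t)=-1/(4t)$. Take $m=o(\sqrt n)$, which gives $\vartheta=0$.

The probability that some pair has $\xi_i\ne\zeta_i$ and $\xi_i\wedge\zeta_i\le2m/n$ is at most $2m^2/n\to0$. With probability tending to one, more than $m$ of the $\xi_i$ lie below $2m/n$. Hence, with probability tending to one, the $m+1$ smallest $\widehat W_i$ are exactly $1/(n+1),\dots,(m+1)/(n+1)$. On this event the estimator \eqref{Est} is non-random, so it has no non-degenerate limit law.
\end{example}

\section{Reduced bias estimation}\label{Sec:RB}

Let $m^*\le m$ be a second intermediate sequence. As in IBNW, suppose that consistent estimators of the second order quantities are available, in the sense that $\eta\hat\beta/B(n/m)\pto1$ and $\hat\tau\pto\ts$. Their reduced-bias estimator is
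\[
 \widetilde\eta_a=\hat\eta^{(S)}_a\biggl\{1-\Bigl(\hat\beta+\frac1{2Z_{n,n-m^*}}\Bigr)\hat\mu\biggr\},
 \qquad \hat\mu=\frac{1-a\hat\eta^{(S)}_a}{1-a\hat\eta^{(S)}_a+\hat\tau}.
\]
The next result is their Theorem~3.1, with the exact requirement on $m^*$.

\begin{theorem}\label{Thm:RB}
Assume the conditions of Theorem~\ref{Thm:Main}, with $\sqrt m\,B(n/m)$ only required to be bounded. Then $\widetilde\eta_a\pto\eta$. Moreover, $\sqrt m\,(\widetilde\eta_a-\eta)\dto N(0,\sigma_a^2)$ if and only if $\sqrt m/U(n/m^*)\to0$.
\end{theorem}

\begin{remark}
The last condition holds for every $m^*\le m$ if $\ts<\eta$. It holds for every $m^*=o(m)$ if $1/U=O(|B|)$, which covers the Hall--Welsh-type model of IBNW with their choice $m^*=[\sqrt m]$. It fails if $m^*=m$, $\vartheta\neq0$ and $|B|$ is of the same order as $1/U$.
\end{remark}

\section{Basic asymptotic results}\label{Sec:Basic}

A subscript $(j)$ denotes the $j$-th smallest value in a sample, so that $Z_{n,n-j+1}=\varphi(\widehat W_{(j)})$. Let $h(y)=\int_0^ye^{as}\,ds$, and set
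\[
 \widehat L_j=\log\frac{\varphi(\widehat W_{(j)})}{\varphi(\widehat W_{(m+1)})},\qquad
 \widehat M_n=\frac1m\sum_{j=1}^m h(\widehat L_j).
\]
Then
\begin{equation}\label{Link}
 \hat\eta^{(S)}_a=\widehat M_n/(1+a\widehat M_n).
\end{equation}
Define $L_j$ and $M_n$ in the same way from the i.i.d.\ variables $W_i$. The first result says that the ranks can be removed.

\begin{theorem}\label{Thm:Ranks}
If $\lambda=0$ and $a<1/(2\eta)$, then $\sqrt m\,(\widehat M_n-M_n)\pto0$.
\end{theorem}

The second is the classical limit law for known marginals.

\begin{theorem}\label{Thm:IID}
If \eqref{SO} holds with $Q=U$, $\sqrt m\,B(n/m)\to\vartheta\in\mathbb R$ and $a<1/(2\eta)$, then
\[
 (1-a\eta)^2\sqrt m\,\Bigl(M_n-\frac{\eta}{1-a\eta}\Bigr)\dto N(\vartheta\mu_a,\sigma_a^2).
\]
\end{theorem}

\section{Proofs}\label{Sec:Proofs}

We use two textbook facts on regular variation \citep[Theorems~1.5.2, 1.5.6 and~3.1.16]{BGT87}.
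\begin{itemize}
\item[(R1)] If $f\in RV_\rho$, then $f(tx)/f(t)\to x^\rho$ locally uniformly in $x>0$. For each $\gamma>\rho$ and all large $t$, Potter's bound $f(tx)/f(t)\le2x^\gamma$ holds for all $x\ge1$.
\item[(R2)] Put $\ell(t)=\log Q(t)-\eta\log t$. On taking logarithms, \eqref{SO} is equivalent to
\[
 \{\ell(tx)-\ell(t)\}/B(t)\to(1-x^{-\ts})/\ts ,
\]
and this convergence is locally uniform in $x>0$.
\end{itemize}
We also use two facts on an i.i.d.\ uniform sample $\omega_1,\dots,\omega_n$.
\begin{itemize}
\item[(O1)] $\max_{j\le n}|\log(n\omega_{(j)}/j)|=O_p(1)$, and $n\omega_{(m+1)}/m\pto1$.
\item[(O2)] The ratios $\omega_{(m+1)}/\omega_{(j)}$, $j\le m$, are independent of $\omega_{(m+1)}$. They are distributed as $m$ i.i.d.\ variables with density $x^{-2}$ on $(1,\infty)$, arranged in decreasing order.
\end{itemize}
For (O1), represent the $\omega_{(j)}$ jointly as $\Gamma_j/\Gamma_{n+1}$, where the $\Gamma_j$ are partial sums of independent unit exponentials, and apply the strong law of large numbers. For (O2), note that given $\omega_{(m+1)}$ the smaller points form a uniform sample on $(0,\omega_{(m+1)})$.

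From now on $\omega_i=H(W_i)$. These variables are i.i.d.\ uniform, and almost surely
\begin{equation}\label{Rep}
 \omega_{(j)}=H(W_{(j)}),\qquad \varphi(W_{(j)})=U(1/\omega_{(j)}).
\end{equation}
When $a<1/(2\eta)$ we fix $\gamma$ with $\max(a\eta,0)<\gamma<1/2$. Since $U^a\in RV_{a\eta}$, (R1) gives, for large $t$,
\begin{equation}\label{Potter}
 \{U(tx)/U(t)\}^a\le2x^\gamma,\qquad x\ge1 .
\end{equation}

The following lemma is all that the main theorem needs about ranks. It holds for every copula.

\begin{lemma}\label{Lem:Sandwich}
Let $D(v)=\max_{k=1,2}\sup_{v\le u\le1}|G_k(u)/u-1|$ for $0<v\le1$, and $D(v)=0$ for $v>1$. Then $E\,D(v)^2\le8/(nv)$, and
\[
 \bigl|\widehat W_{(j)}/W_{(j)}-1\bigr|\le D(v)\qquad\text{whenever } W_{(j)}\ge v .
\]
\end{lemma}

\begin{proof}
Both $\xi_i$ and $\zeta_i$ are at most $W_i$, and one of them equals $W_i$. Hence
\[
 (G_1\wedge G_2)(W_i)\le\widehat W_i\le(G_1\vee G_2)(W_i).
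\]
Sorting preserves termwise inequalities and commutes with non-decreasing maps. Therefore $\widehat W_{(j)}$ lies between $G_1(W_{(j)})$ and $G_2(W_{(j)})$, which proves the second claim.

Given the $\xi_i$ that exceed $u$, the others are uniform on $(0,u]$. So $G_1(u)/u$ is a martingale as $u$ decreases, and the same holds for $G_2(u)/u$. Since $(n+1)G_k(v)$ is binomial with parameters $n$ and $v$, Doob's $L^2$ inequality gives
\[
 E\sup_{v\le u\le1}\Bigl(\frac{G_k(u)}u-1\Bigr)^2\le4\,E\Bigl(\frac{G_k(v)}v-1\Bigr)^2
 =4\,\frac{n(1-v)/v+1}{(n+1)^2}\le\frac4{nv}.
\]
Summing over $k=1,2$ proves the first claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Ranks}]
Fix $K>1$, and let $\Omega_K$ be the event that $j/K\le n\omega_{(j)}\le Kj$ for all $j\le n$. By (O1), its probability is arbitrarily close to one for large $K$, uniformly in $n$. It therefore suffices to argue on $\Omega_K$. Put
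\[
 u_n=\max\{u\le1:H(u)\le K(m+1)/n\},\qquad \varepsilon_n=\sup_{0<u\le u_n}H(u)/u .
\]
Then $u_n\to0$ because $H>0$ on $(0,1]$, and $\varepsilon_n\to0$ because $\lambda=0$. On $\Omega_K$, for $j\le m+1$,
\[
 u_n\ \ge\ W_{(j)}\ \ge\ \frac{\omega_{(j)}}{\varepsilon_n}\ \ge\ \frac{j}{Kn\varepsilon_n}=:v_j .
\]
The numbers $v_j$ are not random. Write $D_j=D(v_j)$. Then $D_1\ge D_2\ge\cdots$, and Lemma~\ref{Lem:Sandwich} gives
\begin{equation}\label{Dj}
 E D_j\le(8K\varepsilon_n/j)^{1/2}.
\end{equation}
In particular $D_1\pto0$, so we may restrict further to $\Omega'=\Omega_K\cap\{D_1\le1/2\}$.

On $\Omega'$ the lemma gives $|\log(\widehat W_{(j)}/W_{(j)})|\le2D_j$ for $j\le m+1$. By \eqref{phi}, for large $n$ the function $\log\varphi(u)$ is $2$-Lipschitz in $\log u$ on $(0,2u_n]$. Hence, for $j\le m$,
\[
 |\widehat L_j-L_j|\le4D_j+4D_{m+1}\le8D_j\le4 .
\]
Also $e^{aL_j}\le2(\omega_{(m+1)}/\omega_{(j)})^\gamma\le2(2K^2m/j)^\gamma$ for large $n$, by \eqref{Rep} and \eqref{Potter}. As $h'(y)=e^{ay}$, the mean value theorem yields
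\[
 |h(\widehat L_j)-h(L_j)|\le8e^{4|a|}e^{aL_j}D_j\le C\,(m/j)^\gamma D_j ,
\]
where $C$ does not depend on $j$ or $n$. Summing over $j$ and using \eqref{Dj}, we obtain
\[
 E\bigl[\sqrt m\,|\widehat M_n-M_n|\,\mathbf 1_{\Omega'}\bigr]
 \le C\sqrt{8K\varepsilon_n}\;\frac1m\sum_{j=1}^m\Bigl(\frac mj\Bigr)^{\gamma+1/2}
 \le\frac{C\sqrt{8K\varepsilon_n}}{1/2-\gamma}\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:IID}]
For $x\ge1$ define
\[
 f(x)=h(\eta\log x),\qquad g_t(x)=\frac{h\bigl(\log\{U(tx)/U(t)\}\bigr)-f(x)}{B(t)} .
\]
Let $t_n=1/\omega_{(m+1)}$. By \eqref{Rep} and (O2) we may write, in distribution,
\begin{equation}\label{Split}
 M_n=\frac1m\sum_{j=1}^mf(\Pi_j)+B(t_n)\,\frac1m\sum_{j=1}^mg_{t_n}(\Pi_j),
\end{equation}
where the $\Pi_j$ are i.i.d.\ with density $x^{-2}$ on $(1,\infty)$ and independent of $t_n$. Since $E\,\Pi_1^s=1/(1-s)$ for $s<1$,
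\[
 Ef(\Pi_1)=\frac\eta{1-a\eta},\qquad \operatorname{Var}f(\Pi_1)=\frac{\eta^2}{(1-a\eta)^2(1-2a\eta)}=\frac{\sigma_a^2}{(1-a\eta)^4}.
\]
The central limit theorem applies to the first mean in \eqref{Split}. By (O1) and (R1), $\sqrt m\,B(t_n)\pto\vartheta$. It remains to show that the second mean tends in probability to $\mu_a/(1-a\eta)^2$.

By (R2), $g_t(x)\to g(x):=x^{a\eta}(1-x^{-\ts})/\ts$ as $t\to\infty$. To dominate $g_t$, cut $[t,tx]$ at the points $te^i$. Applying (R2) on each piece and Potter's bound to $|B|$, we find for large $t$ and all $x\ge1$ that
\[
 |\ell(tx)-\ell(t)|\le2\sum_{0\le i\le\log x}|B(te^i)|\le4|B(t)|\sum_{0\le i\le\log x}e^{i/2}\le12\,|B(t)|\,x^{1/2}.
\]
The mean value theorem and \eqref{Potter} then give $|g_t(x)|\le24\,x^{\gamma+1/2}$. As $\gamma+1/2<1$, dominated convergence shows that $E|g_t(\Pi_1)-g(\Pi_1)|\to0$. Since $t_n\pto\infty$, Markov's inequality conditionally on $t_n$ and the law of large numbers give
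\[
 \frac1m\sum_{j=1}^mg_{t_n}(\Pi_j)=\frac1m\sum_{j=1}^mg(\Pi_j)+o_p(1)\pto Eg(\Pi_1)=\frac1{(1-a\eta)(1-a\eta+\ts)} .\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{Sec:Est}}

\begin{proof}[Proof of Theorem~\ref{Thm:Equiv}]
Applying (O1) to the samples $(\xi_i)$ and $(\zeta_i)$ gives $\max_i|\log(\widehat W_i/W_i)|=O_p(1)$. The same bound then holds for the order statistics. Together with \eqref{phi}, \eqref{Rep} and (R1), this shows for every intermediate sequence $m$ that
\begin{equation}\label{Order}
 \log\{Z_{n,n-m}/U(n/m)\}=O_p(1).
\end{equation}
By \eqref{phi}, replacing $\varphi(u)$ with $1/u$ changes each $\widehat L_j$, $j\le m$, by at most a common amount $\delta_n=O_p(\widehat W_{(m+1)}^2)=O_p(U(n/m)^{-2})$. This settles the case $a=0$.

For $a\ne0$ we have $\hat\eta^{(S)}_a=(1-1/S_n)/a$ with $S_n=m^{-1}\sum_{j\le m}e^{a\widehat L_j}$. Hence
\[
 |\hat\eta^{(S)}_a-\hat\eta_a|\le(e^{|a|\delta_n}-1)/(|a|S_n).
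\]
At least half of the $\widehat L_j$ lie between $0$ and $\log(Z_{n,n-[m/2]}/Z_{n,n-m})$, which is $O_p(1)$ by \eqref{Order}. So $1/S_n=O_p(1)$, and the first assertion follows. The second holds because $U^{-2}=o(|B|)$ when $\ts<2\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Suppose first that $Q=V^\star$ and $\ts<1$. We have $U(t)=V^\star(tx_t)$ with $x_t=-1/\{t\log(1-1/t)\}=1+O(1/t)$. By (R2),
\[
 \log U(t)-\log V^\star(t)=\eta\log x_t+o(|B(t)|)=o(|B(t)|).
\]
Thus \eqref{SO} holds for $U$ with the same $B$ and $\ts$, and we may assume $Q=U$.

By Theorem~\ref{Thm:Ranks}, the conclusion of Theorem~\ref{Thm:IID} holds for $\widehat M_n$. At the point $\eta/(1-a\eta)$, the map $x\mapsto x/(1+ax)$ has value $\eta$ and derivative $(1-a\eta)^2$. So \eqref{Link} and the delta method give \eqref{CLT} for $b=-a$.

For general $b$, write $\hat\eta^{(S)}_{a,b}=\int_0^{\kappa_n}e^{bs}\,ds$ with $\kappa_n=h^{-1}(\widehat M_n)$. Here $\kappa_n$ tends in probability to a constant $\kappa>0$. If $b_n\to-a$, then
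\[
 \hat\eta^{(S)}_{a,b_n}-\hat\eta^{(S)}_a=(a+b_n)\Bigl\{\int_0^\kappa se^{-as}\,ds+o_p(1)\Bigr\}.
\]
The integral is positive, which proves the last assertion.
\end{proof}

\subsection{Proofs for Section~\ref{Sec:RB}}

\begin{proof}[Proof of Theorem~\ref{Thm:RB}]
Write $\sqrt m\,(\widetilde\eta_a-\eta)=N_n-R_n$, where
\[
 N_n=\sqrt m\,\bigl(\hat\eta^{(S)}_a-\eta-\hat\eta^{(S)}_a\hat\beta\hat\mu\bigr),\qquad
 R_n=\frac{\sqrt m\,\hat\eta^{(S)}_a\hat\mu}{2Z_{n,n-m^*}} .
\]
Along any subsequence on which $\sqrt m\,B(n/m)$ has a limit $\vartheta$, Theorem~\ref{Thm:Main} applies, $\hat\mu\pto\mu_a>0$ and $\sqrt m\,\hat\eta^{(S)}_a\hat\beta\hat\mu\pto\vartheta\mu_a$. Hence $N_n\dto N(0,\sigma_a^2)$ along the whole sequence.

The term $R_n$ is positive with probability tending to one. By \eqref{Order} applied to $m^*$, its ratio to $\sqrt m/U(n/m^*)$ is bounded away from zero and infinity in probability. This proves consistency and the sufficiency of the stated condition. Conversely, suppose that $N_n-R_n$ has the same limit law as $N_n$. Then $E[\arctan N_n-\arctan(N_n-R_n)]\to0$. Since $N_n$ is tight, this forces $R_n\pto0$, and so $\sqrt m/U(n/m^*)\to0$.
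\end{proof}

\end{document}
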